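# EFFICIENT RECURSIVE ESTIMATION OF DISTRIBUTIONAL FIX-POINTS OF MONOTONE MAPS AND OF THEIR POWER TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Embrechts and Walk proposed a recursion which estimates the solution of $S\overset d=\Psi(S)$ from observed copies of the nondecreasing random map $\Psi$. For independent observations we study its averaged version with gains of order $n^{-1/2}$. A Donsker theorem in the supremum norm holds whenever the fix-point is unique and the iterates of $\Psi$ cross some level in finite mean time, both from the fix-point and from the starting estimate. Contraction, continuity and densities are not needed. Under a uniform integrability condition the estimate is efficient in the nonparametric model. For waiting times a second moment suffices, and it is necessary for locally uniform $\sqrt n$-consistency of any estimate. For asymptotically linear Lipschitz maps with a Kesten–Goldie tail of index $\kappa$ and moments of order $2\kappa$, the same estimate is efficient in relative error for tail probabilities down to $e^{-o(\sqrt n)}$. Beyond this range no estimate has locally uniformly vanishing relative error, and no other gain exponent covers the whole range.

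DISTRIBUTIONAL FIX-POINT; STOCHASTIC APPROXIMATION; AVERAGING; DONSKER THEOREM; ASYMPTOTIC EFFICIENCY; TAIL ESTIMATION; PERPETUITY; G/G/1

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 62L20

SECONDARY 60H25; 62G20; 62G32; 60K25

## 1. Introduction

Perpetuities, stationary waiting times and the other examples of Goldie's (1991) implicit renewal theory solve an equation

$$S\overset d=\Psi(S),\tag{1}$$

where $\Psi$ is a random map of $\mathbb R$, independent of $S$. In this paper $\Psi$ is nondecreasing, its law is unknown, and independent copies $\Psi_1,\Psi_2,\dots$ are observed. To estimate the distribution function $F$ of $S$, Embrechts and Walk (2000) introduced the recursion and its average

$$R_k=(1-\alpha_k)R_{k-1}+\alpha_k\,R_{k-1}\circ\Psi_k^{-1},\qquad \overline R_n=\frac1n\sum_{k=0}^{n-1}R_k .\tag{2}$$

Here $R_0$ is a fixed law, laws are identified with their distribution functions, and $R\circ\psi^{-1}$ is the image of $R$ under $\psi$. We use the gains

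$$\alpha_k=ck^{-\gamma},\qquad 0<c<1,\quad 0<\gamma\le1 .\tag{3}$$

Embrechts and Walk obtained almost sure $L_1$-convergence, also for ergodic observations, when $E|\Psi(0)|<\infty$ and the Lipschitz constant $L$ of $\Psi$ satisfies $EL<1$. They also showed that averaging gives the best $L_2$-covariance attainable by linear gains. This leaves three questions.

The first concerns scope. The condition $EL<1$ excludes perpetuities of infinite mean and queues with heavy-tailed service times. The second is whether $\overline R_n$ is optimal among all estimates, and not only among linear recursions. The third concerns the tail of $S$, which is the subject of implicit renewal theory and the quantity of interest in insurance. Convergence in an integral norm says nothing about the relative error there.

We answer the three questions with the single choice $\gamma=1/2$. Theorem 1 replaces contraction by uniqueness of the fix-point and a finite mean crossing time. It gives a Gaussian limit in the supremum norm and, under a uniform integrability condition, efficiency in the sense of Hájek and Le Cam. For the waiting time in a queue the resulting moment condition is also necessary. Theorem 2 concerns asymptotically linear Lipschitz maps with $1-F(t)\sim C_+t^{-\kappa}$ and moments of order $2\kappa$. It shows that $1-\overline R_n(t)$ is efficient in relative error as long as $\log t=o(\sqrt n)$, although the recursion uses neither $\kappa$ nor $C_+$ nor the form of the tail. No estimate reaches further in a locally uniform sense. By Theorem 3, $1/2$ is the only exponent in (3) with these properties.

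The closest earlier work is the following. Recursion (2) is also the one-state case of distributional temporal difference learning (Bellemare, Dabney and Rowland (2023)). There, for bounded returns and a constant discount factor, Peng and Zhang (2026) prove Gaussian and bootstrap limits for the averaged estimate in the $L_2$-norm of distribution functions. Zhang et al. (2023) treat a plug-in estimate in the supremum norm, assuming bounded reward densities. Plug-in estimates were studied by Hipp (1989) for ruin probabilities at a fixed level, by Pitts (1994) for waiting times, and by Grübel and Pitts (2000) for perpetuities with discount factors in $[0,1]$. The preprint arXiv:2612.43484 proves their efficiency for single equilibrium expectations of Harris chains.

As to tails, Glynn and Torres (1996) showed that observed frequencies in a queue require a sample size exponential in the level. The exponent $\kappa$ itself is known to be estimable at rate $\sqrt n$ (Csörgő and Teugels (1990), Pitts, Grübel and Embrechts (1996)), and the variance in (8) below is that of its moment estimate.

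The proofs start from the martingale decompositions of Gordin and Lifšic (1978) and Polyak and Juditsky (1992). For Poisson's equation for monotone chains, compare Bhattacharya and Lee (1988) and Glynn and Infanger (2022). The main new tools are a variance bound for (2) which needs no mixing rate (Lemma 1b) and a representation of the solutions of Poisson's equation by three totally ordered families of functions (Lemma 3).

## 2. Results on efficiency

Let $\Psi$ have law $\mu$ on a measurable space of nondecreasing maps $\psi:\mathbb R\to\mathbb R$, with $(\psi,x)\mapsto\psi(x)$ measurable. Write $\nu f=\int f\,d\nu$. The letter $C$ denotes constants which may change from line to line. Nonmeasurable suprema are treated by outer expectations, as in van der Vaart and Wellner (1996), henceforth VW.

Consider the Markov chain $X_k=\Psi_k(X_{k-1})$. For a level $a\in\mathbb R$ put

$$\tau^-=\inf\{k\ge0;\ X_k\le a\},\qquad \tau^+=\inf\{k\ge0;\ X_k\ge a\},\qquad u(x)=E_x(\tau^-+\tau^+).$$

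The basic assumption is the following.

**(C)** *Equation (1) has exactly one solution $\pi$, with distribution function $F$, and $\pi u+R_0u<\infty$ for some $a$.*

A *score* is a bounded measurable function $h$ with $Eh(\Psi)=0$. It defines laws $\mu_s=(1+sh)\mu$ for small $|s|$. To speak of efficiency one needs fix-points for these laws as well.

**(U)** *For each score there is $s_0>0$ such that $\mu_s$ has a unique fix-point $\pi_s$, with distribution function $F_s$, for $|s|\le s_0$, and $u$ is uniformly integrable with respect to these $\pi_s$.*

Let $\vartheta_n(\mu)$ be parameters in $\mathbb R$ or $\ell^\infty(\mathbb R)$, and let $r_n$ be norming constants. Estimates $\hat\vartheta_n$ are *regular* if, for samples of size $n$ from $\mu_{1/\sqrt n}$, the sequence $r_n(\hat\vartheta_n-\vartheta_n(\mu_{1/\sqrt n}))$ has a tight weak limit which does not depend on the score. They are *efficient* if, in addition, this limit law is a convolution factor of the limit law of every regular sequence. By Le Cam's third lemma and the convolution theorem (VW, Sections 3.10 and 3.11), it suffices that

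$$r_n(\hat\vartheta_n-\vartheta_n(\mu))=\frac1{\sqrt n}\sum_{k=1}^n\varphi(\Psi_k)+o_P(1),\qquad r_n\big(\vartheta_n(\mu_{1/\sqrt n})-\vartheta_n(\mu)\big)\to E\,h(\Psi)\varphi(\Psi)$$

for all scores, where $\varphi$ is centred and square integrable, or a centred Donsker class. This notion refers to the model in which $\mu$ is unrestricted. Further knowledge, such as independence of separately observed components of $\Psi$, may allow a smaller variance.

**Theorem 1.** *Assume* (C) *and $0<\gamma\le1/2$.*

a) *There are $g_t\in L_1(\pi)$, $t\in\mathbb R$, with $g_t(x)-Eg_t(\Psi(x))=1_{(-\infty,t]}(x)-F(t)$ for $\pi$-almost all $x$, such that the functions*

$$\varphi_t(\psi)=\pi(g_t\circ\psi)-\pi g_t$$

*form a centred $\mu$-Donsker class and*

$$\sup_{t\in\mathbb R}\Big|\sqrt n\,(\overline R_n(t)-F(t))-\frac1{\sqrt n}\sum_{k=1}^n\varphi_t(\Psi_k)\Big|\longrightarrow0\quad\text{in probability.}\tag{4}$$

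*Thus $\sqrt n(\overline R_n-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to a tight centred Gaussian process $\mathbb G$ with covariance $E\varphi_t(\Psi)\varphi_{t'}(\Psi)$.*

b) *If also* (U) *holds, then for every score*

$$\sup_{t\in\mathbb R}|F_s(t)-F(t)-sE\,h(\Psi)\varphi_t(\Psi)|=o(s)\qquad(s\to0),\tag{5}$$

*and $\overline R_n$ is efficient for $F$ in $\ell^\infty(\mathbb R)$, with $r_n=\sqrt n$.*

For Lipschitz maps let $L$ be the minimal Lipschitz constant of $\Psi$. If $\log^+L$ and $\log^+|\Psi(0)|$ are integrable and $E\log L<0$, then (1) has a unique solution, and $X_k$ converges to it in law from every starting point (Letac (1986), Elton (1990)). One further logarithmic moment is enough for Theorem 1.

**Corollary 1.** *Let $\Psi$ be Lipschitz with*

$$-\infty\le E\log L<0,\qquad E(\log^+L)^2+E(\log^+|\Psi(0)|)^2<\infty.\tag{6}$$

*Let $S$ be nondegenerate and $\int\log^+|x|\,R_0(dx)<\infty$. Then* (C) *and* (U) *hold.*

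*Proof.* Choose $r\ge1$ so large that $\eta=\log(L+(1+|\Psi(0)|)/r)$ has negative mean. This variable is square integrable and bounded below. With $V_0(x)=\log^+(|x|/r)$ one has

$$V_0(\Psi(x))\le(V_0(x)+\eta)^+ .$$

By Wald's identity the chain started at $x$ reaches $[-r,r]$ in mean time at most $C(1+V_0(x))$.

Choose $a$ with $P[S<a]>0$ and $P[S>a]>0$. By convergence in law and monotonicity there are $l$ and $p>0$ such that $P_x[X_l\le a]\ge p$ and $P_x[X_l\ge a]\ge p$ for all $|x|\le r$. A trial consisting of $l$ steps and the subsequent return to $[-r,r]$ has bounded mean length. Repeating trials gives $u\le C(1+V_0)$.

If $|sh|\le\varepsilon$, then under $\mu_s$ the variable $\eta$ is stochastically smaller than a variable $\eta'$ with $P[\eta'>z]=\min\{1,(1+\varepsilon)P[\eta>z]\}$. For small $\varepsilon$, $\eta'$ has negative mean and finite variance. Hence $\pi_s$ exists and is unique, and under $\pi_s$ the function $V_0$ is stochastically smaller than the supremum of a random walk with steps $\eta'$. This supremum is integrable (Kiefer and Wolfowitz (1956)), and both conditions follow. □

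For the tail, write $H=1-F$, $H_k=1-R_k$ and $\overline H_n=1-\overline R_n$. We use Goldie's setting, with moments of twice the usual order.

**(G)** *$\Psi$ is Lipschitz and $\Psi(x)/x\to L$ a.s. as $x\to+\infty$. The law of $\log L$ given $L>0$ is nonarithmetic. For some $\kappa>0$ and $0<C_+<\infty$,*

$$EL^\kappa=1,\qquad EL^{2\kappa}+E|\Psi(0)|^{2\kappa}<\infty,\qquad t^\kappa H(t)\to C_+\quad(t\to\infty).$$

*The law $R_0$ has bounded support.*

Condition (G) implies the assumptions of Corollary 1. It also implies $EL^p<1$ for $0<p<\kappa$, and $m:=EL^\kappa\log L\in(0,\infty)$.

**Theorem 2.** *Assume* (G) *and $\gamma=1/2$.*

a) *For all $n$ and all $t$ with $1\le\log t\le\sqrt n$,*

$$E\Big|\overline R_n(t)-F(t)-\frac1n\sum_{k=1}^n\varphi_t(\Psi_k)\Big|\le C\,H(t)\Big(\frac{\log t}{\sqrt n}\Big)^{3/2}.\tag{7}$$

b) *If $t_n\to\infty$ and $\log t_n=o(\sqrt n)$, then*

$$\frac{\sqrt n}{\log t_n}\Big(\frac{\overline H_n(t_n)}{H(t_n)}-1\Big)\ \overset d\longrightarrow\ N\Big(0,\frac{EL^{2\kappa}-1}{m^2}\Big),\tag{8}$$

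*and $\overline H_n(t_n)$ is efficient for $H(t_n)$, with $r_n=\sqrt n/(H(t_n)\log t_n)$.*

c) *If $\liminf n^{-1/2}\log t_n>0$, there are a score and numbers $s_n=O(n^{-1/2})$ with the following property. No estimates $\hat H_n$ satisfy $\hat H_n/(1-F_s(t_n))\to1$ in $\mu_s^{\otimes n}$-probability both for $s=0$ and for $s=s_n$.*

The law of $\mathbb G$ can be simulated recursively. The device of random gains is that of Fang, Xu and Yang (2018); see also Peng and Zhang (2026).

**Corollary 2.** *Let the assumptions of Theorem* 1a *hold with $c<1/2$. Let $e_1,e_2,\dots$ be independent symmetric signs, independent of the observations, and define $\overline R_n^*$ by* (2) *with gains $(1+e_k)\alpha_k$. Then $\sqrt n(\overline R_n-F,\ \overline R_n^*-\overline R_n)$ converges weakly to two independent copies of $\mathbb G$.*

The remaining proofs are in Sections 3 and 4. First we return to the two applications of Embrechts and Walk.

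**First application.** Let $\Psi(x)=M(U+x)$ with $M\ge0$, and let the perpetuity $S$ be nondegenerate. Start from a point mass. Corollary 1 applies if

$$E\log M<0,\qquad E(\log^+M)^2+E(\log^+|U|)^2<\infty .$$

The law of $S$ may be singular, it need not have a moment of any positive order, and the chain need not be Harris recurrent. By Goldie (1991, Theorem 4.1), condition (G) holds if $U>0$, $EM^\kappa=1$, $EM^{2\kappa}+E(MU)^{2\kappa}<\infty$ and $\log M$ is nonarithmetic given $M>0$.

**Second application.** Let $\xi$ be a service time minus an interarrival time, with $E|\xi|<\infty$, $E\xi<0$ and $P[\xi>0]>0$. The stationary waiting time $W$ is the fix-point of $x\mapsto(x+\xi)^+$. Start (2) from the point mass at $0$. The substitution $S=e^W$ gives $\Psi(x)=\max\{1,e^\xi x\}$. It commutes with (2) and preserves the supremum distance. Hence Theorem 1 applies in full if

$$E(\xi^+)^2<\infty .$$

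If $\xi$ is nonarithmetic with $Ee^{\kappa\xi}=1$ and $Ee^{2\kappa\xi}<\infty$, then (G) holds by the Cramér–Lundberg theorem. In this case $P[W>y_n]$ is estimated efficiently for $y_n\to\infty$, $y_n=o(\sqrt n)$.

The second moment is necessary, even for estimating $p_s:=P_{\mu_s}[W=0]$. *If $E(\xi^+)^2=\infty$, then for each $d>0$ there is a score with $Eh^2\le1$ such that, for all large $n$, every estimate $\hat p_n$ satisfies*

$$\max_{s\in\{0,\,1/\sqrt n\}}\mu_s^{\otimes n}\big[\sqrt n\,|\hat p_n-p_s|>d\big]\ge0.3 .$$

To see this, put $\sigma_N^2=E\xi^21_{[0<\xi\le N]}$, $h_0=\xi1_{[0<\xi\le N]}/\sigma_N$ and $h=h_0-Eh_0$. For small $s>0$ put $\varepsilon=sEh_0$. Under $\mu_s$ the waiting times have transition kernel $(1-\varepsilon)T+\varepsilon T'$, where $T$ is the original kernel and $T'$ adds a positive step with law $h_0\mu/Eh_0$. Their stationary law $\pi_s$ is therefore stochastically larger than $\pi$, and

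$$\pi_s=\varepsilon\sum_{k\ge0}(1-\varepsilon)^k\pi_sT'T^k .$$

The chain started from $W+z$, $z>0$, is at $0$ after $k$ steps with probability at most $\min\{p_0,kE\xi^-/z\}$. It follows that

$$\liminf_{s\downarrow0}\frac{p_0-p_s}s\ \ge\ E\Big[h_0\sum_{k\ge0}\Big(p_0-\frac{kE\xi^-}{\xi}\Big)^+;\ \xi>0\Big]\ \ge\ \frac{p_0^2\,\sigma_N}{2E\xi^-}.$$

For large $N$ this exceeds $2d$. By local asymptotic normality, the two error probabilities of any test between $s=0$ and $s=1/\sqrt n$ have sum at least $2P[N(0,1)>1/2]-o(1)>0.6$. This proves the assertion.

## 3. Proof of Theorem 1

Put $T_kf=f\circ\Psi_k$, $Tf=Ef\circ\Psi$ and

$$Q_{j,k}=\prod_{i=j+1}^k\big((1-\alpha_i)I+\alpha_iT\big),\qquad \mathcal D(g)=\int\operatorname{Var}g(\Psi(x))\,\pi(dx).$$

Recursion (2) reads $R_k-R_{k-1}=\alpha_kR_{k-1}(T_k-I)$. Let $\|\cdot\|$ be the norm of $L_2(\pi)$. On this space $\mathcal D(g)=\|g\|^2-\|Tg\|^2$, and

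$$\|(1-\alpha)g+\alpha Tg\|^2=\|g\|^2-\alpha(\|g\|^2-\|Tg\|^2)-\alpha(1-\alpha)\|g-Tg\|^2 .\tag{9}$$

**Lemma 1.** *Let $(\alpha_k)$ be any nonincreasing sequence in $(0,1)$ with $\sum\alpha_k=\infty$. Let $R_0\le\lambda\pi$ as measures, so that $\rho_k:=ER_k=R_0Q_{0,k}\le\lambda\pi$. Let $g\in L_2(\pi)$.*

a) *As $k\to\infty$ with $j$ fixed, $Q_{j,k}g\to\pi g$ and $d\rho_k/d\pi\to1$ in $L_2(\pi)$.*

b) $\displaystyle\sum_{k<n}\operatorname{Var}(R_kg)\le\frac{\lambda}{\alpha_n}\sum_{j\le n}\alpha_j^2\,\|g\|^2 .$

c) *If $\alpha_k\to0$, then $E|R_kf-\pi f|\to0$ for all $f\in L_1(\pi)$.*

*Proof.* a) If $T^*q=q$ for the adjoint $T^*$, then $q^+\pi$ and $q^-\pi$ are invariant measures. By uniqueness of $\pi$, $q$ is constant. A contraction and its adjoint have the same fixed vectors, so the ranges of $I-T$ and $I-T^*$ are dense among the centred functions. The sequence $\|Q_{j,k}(I-T)g\|$ is nonincreasing in $k$, and by (9) and $\sum\alpha_k=\infty$ its limit is $0$. This gives the first assertion. The same argument for $T^*$ gives the second.

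b) The terms of

$$R_kg-\rho_kg=\sum_{j=1}^k\alpha_jR_{j-1}(T_j-T)Q_{j,k}\,g$$

are martingale differences. Jensen's inequality for the probability measure $R_{j-1}$ and the bound $\rho_{j-1}\le\lambda\pi$ yield

$$\operatorname{Var}(R_kg)\le\lambda\sum_{j=1}^k\alpha_j^2\,\mathcal D(Q_{j,k}g).\tag{10}$$

The factors of $Q_{j,k}$ commute. Hence (9) can be telescoped in either index, which gives

$$\sum_{k\ge j}\alpha_{k+1}\mathcal D(Q_{j,k}g)\le\|g\|^2,\qquad \sum_{j=1}^k\alpha_j\mathcal D(Q_{j,k}g)\le\|g\|^2 .$$

Sum (10) over $k<n$ and use the first inequality.

c) By a), each fixed term in (10) tends to $0$. By the second inequality, the terms with $j\ge j_0$ contribute at most $\lambda\alpha_{j_0}\|g\|^2$. Thus $R_kg\to\pi g$ in mean square. The extension to $L_1(\pi)$ follows from $E|R_kf|\le\lambda\pi|f|$. □

**Lemma 2.** *If $g\in L_1(\pi)$ and $g-Tg$ is bounded $\pi$-almost everywhere, then*

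$$\mathcal D(g)\le E\big(g(\Psi(S))-g(S)\big)^2\le2\pi\big(g\,(g-Tg)\big).$$

*Proof.* The first inequality is clear. Let $\chi$ be a convex function with $\chi'(z)=\max\{-N,\min\{z,N\}\}$, and put $Z=g(S)$, $Z'=g(\Psi(S))$. By (1), the nonnegative variable $\chi(Z')-\chi(Z)-\chi'(Z)(Z'-Z)$ has mean $\pi(\chi'(g)(g-Tg))$. As $N\to\infty$ it tends to $(Z'-Z)^2/2$. Apply Fatou's lemma and dominated convergence. □

Now monotonicity enters. Let $J$ be the interval of all $x$ with $\pi(-\infty,x]>0$ and $\pi[x,\infty)>0$. Then $\pi(J)=1$, and $a\in J$ by (C). A nonnegative monotone function with finite $\pi$-integral is finite on $J$, and one with integral zero vanishes on $J$. Applied to $T1_A$, where $A$ is a component of $\mathbb R\setminus J$, this shows that the chain does not leave $J$.

Half-lines may be open, closed, empty or all of $\mathbb R$. For an upper half-line $A\subset(a,\infty)$ put

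$$u_A(x)=E_x\sum_{k<\tau^-}1_A(X_k),\qquad r_A=1_{(-\infty,a]}\,Tu_A .$$

The functions $u_A$ and $Tu_A$ are nondecreasing and $\pi$-integrable, hence finite on $J$. The Markov property gives

$$1_A=(I-T)u_A+r_A\quad\text{on }J,\qquad \operatorname{var}r_A\le2Tu_A(a),\tag{11}$$

where var denotes total variation on $\mathbb R$. For lower half-lines $A\subset(-\infty,a)$ define $u_A$ and $r_A$ symmetrically, using $\tau^+$. Then (11) holds again.

The *basic functions* are the indicators of upper half-lines and the two kinds of functions $u_A$. They form three totally ordered families of monotone functions with values between $0$ and $V:=1+u$. A *mixture of mass at most $C$* is an integral of basic functions with respect to a signed measure of total mass at most $C$ in absolute value. Every $f$ of bounded variation is a constant plus a mixture of indicators, of mass at most $\operatorname{var}f$.

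**Lemma 3.** *There is a constant $C$ such that for each $f$ with $\operatorname{var}f\le1$ some mixture $g$ of mass at most $C$ satisfies $(I-T)g=f-\pi f$ on $J$.*

*Proof.* Since the chain stays in $J$, dominated convergence yields points $b'\le a\le b$ of $J$ with

$$Tu_{(b,\infty)}(a)\le1/8,\qquad Tu_{(-\infty,b')}(a)\le1/8 .$$

Let $Q=((I+T)/2)^l$. For an upper half-line $A$ the function $Q1_A$ is nondecreasing, so

$$Q1_A(b)-Q1_A(b')\le\pi(\,\cdot\mid[b,\infty))\,Q1_A-\pi(\,\cdot\mid(-\infty,b'])\,Q1_A .$$

By Lemma 1a with $\alpha_k=1/2$, one can fix $l$ such that the right-hand side is at most $1/4$ for all $A$.

Thus $\operatorname{var}Qf\le1$, and the variation of $Qf$ on $[b',b]$ is at most $1/4$. Hence $Qf$ is the sum of a function of variation at most $1/4$ and an integral, of mass at most $1$, of indicators of half-lines contained in $(b,\infty)$ or $(-\infty,b')$. Insert (11) for these indicators, noting that $\operatorname{var}r_A\le1/4$ for them. Further,

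$$f-Qf=(I-T)f',\qquad f'=\tfrac12\sum_{i<l}((I+T)/2)^if,\qquad \operatorname{var}f'\le l/2 .$$

Altogether $f=(I-T)g^{(1)}+f^{(1)}$ on $J$, where $g^{(1)}$ is a mixture of mass at most $l/2+1$ and $\operatorname{var}f^{(1)}\le1/2$.

Repeat this with $f^{(1)}$, and so on. The masses of the $g^{(i)}$ have sum at most $l+2$. Since $\operatorname{var}f^{(i)}\le2^{-i}$ and $\pi f^{(i)}=\pi f$, the remainders tend uniformly to $\pi f$. □

For each lower half-line $B$ choose any such mixture $g_B$ for $f=1_B$, with $g_\emptyset=0$. Put $\varphi_B(\psi)=\pi(g_B\circ\psi)-\pi g_B$. For $B=(-\infty,t]$ this defines $g_t$ and $\varphi_t$. Since $|g_B|\le CV$, Jensen's inequality and Lemma 2 give, for $B\subset B'$,

$$E(\varphi_{B'}(\Psi)-\varphi_B(\Psi))^2\le\mathcal D(g_{B'}-g_B)\le\nu(B'\setminus B),\tag{12}$$

with a finite measure $d\nu=CV\,d\pi\ge d\pi$.

We next show that $\{\varphi_B\}$ is a Donsker class. By (11), Lemma 2 applies to $u=u_{(a,\infty)}+u_{(-\infty,a)}$. Therefore

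$$\Phi(\psi):=\pi(V\circ\psi)\le\pi V+\pi|u\circ\psi-u|$$

belongs to $L_2(\mu)$, although $V$ need not belong to $L_2(\pi)$. For each basic family, the functions $\psi\mapsto\pi(g\circ\psi)$ are totally ordered and lie between $0$ and $\Phi$. As $(y-x)^2\le y^2-x^2$ for $0\le x\le y$, their $L_2(\mu)$-bracketing numbers are $O(\varepsilon^{-2})$. So these three classes are Donsker (VW, Theorem 2.5.6). The property passes to finite unions and closed symmetric convex hulls (VW, Section 2.10). It therefore passes to $\{\varphi_B\}$, as one sees by discretizing the mixing measures at their quantiles.

We also need a maximal inequality. If $Z_1,\dots,Z_n$ are independent nondecreasing processes on a totally ordered set, with $0\le Z_k\le\overline Z_k$, then

$$E\sup\Big|\sum_k(Z_k-EZ_k)\Big|\le C\Big(\sum_kE\overline Z_k^2\Big)^{1/2}.\tag{13}$$

This follows from symmetrization and the entropy bound for Rademacher sums (Pollard (1990), Sections 4 and 7).

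**Lemma 4.** *Let $(R_k^{(j)})_{k\ge j}$ follow* (2) *from time $j$ on, starting from a fixed law which is at most $\lambda\pi$. Put*

$$\Delta_{j,n}=\sup_t\Big|\sum_{k=j+1}^n\big(R^{(j)}_{k-1}(t)-F(t)-\varphi_t(\Psi_k)\big)\Big| .$$

*Then $E\Delta_{j,n}\le C\sqrt n$ for all $j<n$, and $E\Delta_{j,n}=o(\sqrt n)$ for each fixed $j$.*

*Proof.* Omit the superscript, put $\rho_k=ER_k$, and let all sums run over $j<k\le n$. From $(I-T)g_B=1_B-\pi(B)$ and the recursion one obtains

$$\sum_k\big(R_{k-1}(B)-\pi(B)-\varphi_B(\Psi_k)\big)=\Sigma_1(g_B)+\Sigma_2(g_B)-\Sigma_3(g_B),$$

where

$$\Sigma_1(g)=\sum_k(R_{k-1}-\rho_{k-1})(T_k-T)g,\qquad \Sigma_2(g)=\sum_k(\rho_{k-1}-\pi)(T_k-T)g,$$

$$\Sigma_3(g)=\sum_k\alpha_k^{-1}(R_k-R_{k-1})g .$$

By linearity it suffices to bound $\Sigma_2$ and $\Sigma_3$ uniformly over the basic functions.

For $\Sigma_3$ put $\varepsilon_k=E\sup_g|(R_k-\pi)g|\le(\lambda+1)\pi V$. Each basic family is covered by finitely many brackets of any given size in $L_1(\pi)$. Hence Lemma 1c gives $\varepsilon_k\to0$ for fixed $j$. Summation by parts yields

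$$E\sup_g|\Sigma_3(g)|\le\frac{\varepsilon_n}{\alpha_n}+\frac{\varepsilon_j}{\alpha_{j+1}}+\sum_{j<k<n}\Big(\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\Big)\varepsilon_k .$$

This is at most $C/\alpha_n\le C\sqrt n$, and it is $o(\sqrt n)$ for fixed $j$. Here $\gamma\le1/2$ is used.

For $\Sigma_2$ apply (13) to the positive and the negative parts of $\rho_{k-1}-\pi$, with

$$\overline Z_k=|\rho_{k-1}-\pi|(V\circ\Psi_k)\le(\lambda+1)\Phi(\Psi_k).$$

For fixed $j$, Lemma 1a and dominated convergence give $E\overline Z_k^2\to0$. So $\Sigma_2$ satisfies both bounds.

The sum $\Sigma_1$ is a martingale. Condition its $k$th term on $\Psi_k=\psi$ and apply Lemma 1b to $g\circ\psi-Tg$. Since $\int\|g\circ\psi-Tg\|^2\mu(d\psi)=\mathcal D(g)$, this gives

$$E\Sigma_1(g)^2\le\frac\lambda{\alpha_n}\sum_{i\le n}\alpha_i^2\ \mathcal D(g)\le Cn^{1-\gamma}\log(2n)\,\mathcal D(g).$$

Let $\emptyset=B_0\subset\dots\subset B_N=\mathbb R$, $N\le2n$, contain the open and the closed half-lines ending at the $i/n$-quantiles of $\nu/\nu(\mathbb R)$, $0<i<n$. Each $B_i$ is a union of dyadic blocks of consecutive cells, with at most one block of each length. By (12), the values of $\mathcal D$ for the blocks of one length have sum at most $\nu(\mathbb R)$. The Cauchy–Schwarz inequality then gives the Rademacher–Menshov bound

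$$E\max_i\Sigma_1(g_{B_i})^2\le Cn^{1-\gamma}\log^3(2n)=o(n).$$

The assertions are now proved on the grid. Any other $B$ satisfies $B_i\subset B\subset B_{i+1}$ with $\nu(B_{i+1}\setminus B_i)\le C/n$. By monotonicity, $\sum_k(R_{k-1}-\pi)(B)$ lies between its value at $B_i$ minus $C$ and its value at $B_{i+1}$ plus $C$. By (12), the oscillation of $\sum_k\varphi_B(\Psi_k)$ over these cells is an oscillation over $L_2(\mu)$-distances tending to $0$. For a Donsker class its supremum has mean $o(\sqrt n)$ (VW, Lemma 2.3.11), and by (13) the mean is at most $C\sqrt n$ for all $j$. □

*Proof of Theorem* 1a. It remains to pass to a general $R_0$. Let $Y_0$ have law $R_0$, and let $\iota_k$ be Bernoulli variables with means $\alpha_k$, all independent of each other and of the maps. Put

$$Y_k=\Psi_k(Y_{k-1})\ \text{ if }\iota_k=1,\qquad Y_k=Y_{k-1}\ \text{ otherwise.}\tag{14}$$

Then $R_k$ is the conditional law of $Y_k$ given the maps.

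Let $\sigma=\inf\{k\ge0;\ Y_k\le a\}$. The positions of $Y$ at its updates form a copy of the chain $X$. Hence

$$E\sum_{k\le\sigma}\alpha_k=E\sum_{k\le\sigma}\iota_k\le R_0u<\infty .$$

So $E\sqrt\sigma<\infty$, and $E\min\{\sigma,n\}=o(\sqrt n)$ by dominated convergence.

Let $p_j$ be the conditional probability of $[\sigma=j]$ given the maps. It depends only on $\Psi_1,\dots,\Psi_j$. Start $R^{(j)}$ from $\pi(\,\cdot\mid[a,\infty))$. By monotonicity,

$$R_k(t)-F(t)\ge\sum_{j\le k}p_j\big(R_k^{(j)}(t)-F(t)\big)-\sum_{j>k}p_j .$$

Put $\Gamma_j=\sup_t|\sum_{k\le j}\varphi_t(\Psi_k)|$. Summing over $k<n$ gives, for all $t$,

$$n(\overline R_n(t)-F(t))-\sum_{k\le n}\varphi_t(\Psi_k)\ge-\sum_{j<n}p_j\Delta_{j,n}-\sum_jp_j\min\{j,n\}-\sum_jp_j\Gamma_{\min\{j,n\}} .$$

The first sum on the right has mean $\sum_{j<n}P[\sigma=j]\,E\Delta_{j,n}=o(\sqrt n)$, by independence and Lemma 4. The second has mean $o(\sqrt n)$. For any $j_0$, the third is at most

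$$\max_{j\le j_0}\Gamma_j+\max_{j\le n}\Gamma_j\sum_{j>j_0}p_j .$$

By (13) and Ottaviani's inequality (VW, Proposition A.1.1), $\max_{j\le n}\Gamma_j=O_P(\sqrt n)$. Hence the third sum is $o_P(\sqrt n)$.

The upper bound follows in the same way, using the first time at which $Y_k\ge a$ and the law $\pi(\,\cdot\mid(-\infty,a])$. This proves (4). □

*Proof of Theorem* 1b. Let $|sh|\le1/2$ and $|s|\le s_0$. From any $x$ with $u(x)<\infty$ the chain enters $J$, because on crossing $a$ it lies between $a$ and the chain started at $a$. Since $\mu_s$ and $\mu$ are equivalent, under $\mu_s$ the set $J$ is absorbing and accessible from $\pi_s$-almost every point. Hence $\pi_s(J)=1$.

Let $T^{(s)}$ be the transition operator under $\mu_s$. Then $\pi_sT\le2\pi_sT^{(s)}=2\pi_s$, and

$$F_s(t)-F(t)=\pi_s(T^{(s)}-T)g_t=sE\big[h(\Psi)\,\pi_s(g_t\circ\Psi)\big].$$

By (U) this is $O(s)$, uniformly in $t$. For basic $g$ the function $\min\{g,N\}\circ\psi$ has variation at most $N$. Therefore

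$$E|(\pi_s-\pi)(g\circ\Psi)|\le N\sup_t|F_s(t)-F(t)|+(2\pi_s+\pi)(V-N)^+ .$$

Let $s\to0$ and then $N\to\infty$. By (U) the left-hand side tends to $0$ uniformly over basic $g$, and hence uniformly over the $g_t$. This gives (5), and efficiency follows from (4) and (5). □

*Proof of Corollary* 2. Let $\Psi_k^*=\Psi_k$ if $e_k=1$, and let $\Psi^*_k$ be the identity otherwise. Then $\overline R_n^*$ is the estimate (2) for these maps with gains $2\alpha_k$. Their transition operator is $(I+T)/2$. So the fix-point is unchanged, the functions $u_A$ are doubled, and $2g_t$ is an admissible choice in the above proof. Thus (4) holds for $\overline R_n^*$ with summands $(1+e_k)\varphi_t(\Psi_k)$. Subtract (4) for $\overline R_n$ and apply the multiplier central limit theorem (VW, Section 2.9). □

## 4. Proof of Theorem 2

Here we work with the dual chain of Siegmund (1976). Put $\psi^{-1}(y)=\sup\{x;\ \psi(x)\le y\}$, with $\sup\emptyset=-\infty$ and $\psi^{-1}(\pm\infty)=\pm\infty$. For functions on $[-\infty,\infty]$ put

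$$Kf(y)=Ef(\Psi^{-1}(y)),\qquad G=\sum_{j\ge0}K^j .$$

By continuity, $\psi(x)>y$ if and only if $x>\psi^{-1}(y)$. So $K$ maps the tail function of $X_k$ to that of $X_{k+1}$, and $KH=H$.

Let $v(y)=(1+|y|)^{-\kappa}$ and $\Lambda=1+L+|\Psi(0)|$. Then $E\Lambda^{2\kappa}<\infty$. From $1+|\Psi(x)|\le\Lambda(1+|x|)$ one obtains

$$v\circ\Psi^{-1}\le\Lambda^\kappa v .\tag{15}$$

In this section $\|\cdot\|_2$ is the norm of $L_2(P)$.

**Lemma 5.** *One has $|H\circ\Psi^{-1}-H|\le C\Lambda^\kappa v$. Further, there are $\delta\in(0,1)$ and functions $w_\theta$, $0\le\theta\le1$, such that, with $C$ independent of $\theta$,*

$$C^{-1}v^{1-\theta/2}\le w_\theta\le Cv^{1-\theta/2},\qquad Kw_\theta\le(1-\delta\theta)w_\theta .$$

*Proof.* Let $\hat S$ be the fix-point of $x\mapsto Lx+1+|\Psi(0)|$. It is stochastically larger than $|S|$. By Goldie (1991, Theorem 4.1), $y^\kappa P[\hat S>y]$ has a positive finite limit. Thus $P[|S|\ge|y|]\le Cv(y)$ and $P[|\Psi(S)|\ge|y|\mid\Psi]\le C\Lambda^\kappa v(y)$, which gives the first assertion.

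The function $w_0(y)=P[-\hat S\le y<\hat S]$ is of exact order $v$, and

$$Kw_0(y)=P[\Psi(-\hat S)\le y<\Psi(\hat S)]\le w_0(y).$$

Moreover, $K^jw_0$ is the difference of the distribution functions of $X_j$ for the starting values $-\hat S$ and $\hat S$.

We use the following consequence of Kamihigashi and Stachurski (2024, Theorem 3.1), applied to a power of $T$. Suppose $TV_1\le\lambda V_1+C$ with $V_1\ge1$ and $\lambda<1$. Suppose also that for each $d$ there is $l$ such that two independent chains started in $[V_1\le d]$ satisfy $X_l'\le X_l$ with probability bounded away from $0$. Then, for two starting laws which integrate $V_1$, the supremum distance of the distribution functions of $X_j$ decreases geometrically.

Here take $V_1(x)=1+|x|^p$ with $p=\min\{1,\kappa/2\}$, and $\lambda=EL^p$. The second condition holds as in the proof of Corollary 1. So, for some $\rho<1$,

$$K^jv\le C\min\{v,\rho^{2j}\}\le C\rho^jv^{1/2}.$$

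As $|y|\to\infty$, one has $\limsup v(\Psi^{-1}(y))/v(y)\le L^\kappa$. By (15), Fatou's lemma and $EL^{\kappa/2}<1$, it follows that $Kv^{1/2}\le\lambda_1v^{1/2}+Cv$ with $\lambda_1<1$. Iteration gives

$$K^jv^{1/2}\le\lambda_1^jv^{1/2}+C\sum_{i<j}\lambda_1^{j-1-i}K^iv\le C\rho_1^jv^{1/2}$$

with $\rho_1<1$. Choose $0<\delta<1-\rho_1$ and put $w_1=\sum_j(1-\delta)^{-j}K^jv^{1/2}$. This function is of exact order $v^{1/2}$, and $Kw_1\le(1-\delta)w_1$. Finally put $w_\theta=w_0^{1-\theta}w_1^\theta$, and use Hölder's inequality together with $(1-\delta)^\theta\le1-\delta\theta$. □

From now on $t\ge e$ and $\theta=1/\log t$, and constants do not depend on $t$. Lemma 5, (15) and (G) give

$$v\le Cw_\theta,\qquad Kw_\theta^2\le Cw_\theta^2,\qquad Gw_\theta\le\frac{w_\theta}{\delta\theta},\qquad w_\theta(t)\le CH(t).\tag{16}$$

The next lemma is stated for general $\gamma$, for use in Section 5.

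**Lemma 6.** *Let $0<\gamma<1$, $\beta=\min\{\gamma,1-\gamma\}$ and $n_0=\lceil C_0\theta^{-1/\beta}\rceil$, where $C_0$ is a sufficiently large constant. Let $H_k'$, $k\ge n_0$, be the tail functions produced by* (2) *when it is started from $\pi$ at time $n_0$. Put $D_k=H_k'-H$ for $k\ge n_0$, and $D_k=0$ otherwise. Then, for all $y$,*

$$\|D_k(y)\|_2\le C(\alpha_k/\theta)^{1/2}w_\theta(y),\qquad \sum_{k\ge0}E|H_k(y)-H(y)-D_k(y)|\le Cn_0w_\theta(y).$$

*Proof.* For $k>n_0$,

$$D_k=((1-\alpha_k)I+\alpha_kK)D_{k-1}+\alpha_k(\eta_k+\zeta_k),\tag{17}$$

where $\eta_k=H\circ\Psi_k^{-1}-H$ and $\zeta_k=D_{k-1}\circ\Psi_k^{-1}-KD_{k-1}$ are martingale differences. Let $\varepsilon_k=\sup_{y\in\mathbb R}\|D_k(y)\|_2/w_\theta(y)$. By Lemma 5 and (16),

$$\|\eta_k(y)\|_2\le Cw_\theta(y),\qquad \|\zeta_k(y)\|_2\le C\varepsilon_{k-1}w_\theta(y).$$

Orthogonality and Minkowski's inequality give

$$\varepsilon_k^2\le(1-\delta\theta\alpha_k+C_1\alpha_k^2)\,\varepsilon_{k-1}^2+C_1\alpha_k^2 .$$

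Choose $C_0$ so large that $C_1\alpha_k\le\delta\theta/2$ and $1/k\le\delta\theta\alpha_k/4$ for $k>n_0$. Put $C_2=4C_1/\delta$. If $\varepsilon_{k-1}^2\le C_2\alpha_{k-1}/\theta$, then

$$\varepsilon_k^2\le\Big(1-\frac{\delta\theta\alpha_k}4\Big)\frac{C_2\alpha_{k-1}}\theta\le\Big(1-\frac1k\Big)\frac{C_2\alpha_{k-1}}\theta\le\frac{C_2\alpha_k}\theta .$$

Since $\varepsilon_{n_0}=0$, the first assertion follows.

From $|H_0-H|\le Cw_0$ and $Kw_0\le w_0$ one obtains $|EH_k-H|\le Cw_0$ for all $k$. Use $|H_k-H|\le H_k+H$ for $y\ge0$ and $|H_k-H|\le R_k+F$ for $y<0$. This gives $E|H_k-H|\le Cv$ for all $k$. After time $n_0$ the difference $H_k-H'_k$ obeys the linear recursion (2), so

$$E|H_k-H_k'|\le C\prod_{i=n_0+1}^k(1-\delta\theta\alpha_i)\,w_\theta .$$

For $k\ge2n_0$ the product is at most $\exp(-c\delta\theta k^{1-\gamma}/2)$. These numbers have sum at most $C\theta^{-1/(1-\gamma)}\le Cn_0$. □

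*Proof of Theorem* 2a. Poisson's equation gives, for almost all $\psi$,

$$\pi\big((g_t-T^jg_t)\circ\psi\big)=-\sum_{i<j}K^i(H\circ\psi^{-1}-H)(t).$$

The Cesàro means of $T^jg_t$ tend to $\pi g_t$ in $L_1(\pi)$, and the series on the right converges by Lemma 5. Hence

$$\varphi_t(\Psi)=-G(H\circ\Psi^{-1}-H)(t)\ \text{ a.s.},\qquad \|\varphi_t(\Psi)\|_2\le CH(t)/\theta.\tag{18}$$

Each $|D_k|$ is bounded by a random multiple of $v$, so $G(I-K)D_k=D_k$. Applying $G$ to (17) and summing over $n_0<k\le n$ gives

$$\sum_{k<n}D_k(t)=\sum_{n_0<k\le n}\Big(-\varphi_t(\Psi_k)+G\zeta_k(t)-\frac{GD_k(t)-GD_{k-1}(t)}{\alpha_k}\Big).$$

By Lemma 6 and (16), both $\|G\zeta_k(t)\|_2$ and $\|GD_k(t)\|_2$ are at most $C\theta^{-3/2}k^{-1/4}H(t)$. Use orthogonality for the second terms and summation by parts for the third. Each of the two sums has norm at most $C\theta^{-3/2}n^{1/4}H(t)$.

Now $n_0\le C\theta^{-2}$. By (18), the missing terms $\varphi_t(\Psi_k)$, $k\le\min\{n_0,n\}$, have a sum of norm at most $C\theta^{-2}H(t)$. By Lemma 6, replacing $D_k$ by $H_k-H$ costs at most $C\theta^{-2}H(t)$ in mean. Since $\theta^{-1}\le\sqrt n$, one has $\theta^{-2}\le\theta^{-3/2}n^{1/4}$. Division by $n$ gives (7). □

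*Proof of Theorem* 2b *and* 2c. We first show that

$$-\frac{\varphi_t(\Psi)}{H(t)\log t}\longrightarrow\frac{L^\kappa-1}m\quad\text{in }L_2(P)\qquad(t\to\infty).\tag{19}$$

Put $\ell(y)=H(y)\log y$ for $1\le y<\infty$, and $\ell=0$ elsewhere. For $y\ge1$ let $x=\Psi^{-1}(y)$ and $z=y/\max\{x,1\}$. Then $0\le z\le\Lambda$ and $H(x)/H(y)\le Cz^\kappa$. As $y\to\infty$, (G) gives $z\to L$ and $H(x)/H(y)\to L^\kappa$ a.s. Since $KH=H$, one has $(I-K)\ell(y)=E[H(x)\log z]$, where the integrand is $0$ if $x=\infty$. Dominated convergence yields

$$\frac{H(\Psi^{-1}(y))}{H(y)}\to L^\kappa\ \text{ in }L_2(P),\qquad \frac{(I-K)\ell(y)}{H(y)}\to m .$$

For $y<1$, one has $K\ell(y)\le CP[\Psi(0)\le y]\le Cv(y)$. So $|(I-K)\ell|\le Cv$ everywhere. Also $\ell\le Cw_1$, and hence $G(I-K)\ell=\ell$.

Given $\varepsilon>0$, there is therefore $r$ such that, for all $y$,

$$\Big\|H(\Psi^{-1}(y))-H(y)-\frac{L^\kappa-1}m\,(I-K)\ell(y)\Big\|_2\le\varepsilon v(y)+Cf_r(y),\qquad f_r=v1_{(-\infty,r]} .$$

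Apply $G$ at the point $t$. By (16) and (18),

$$\Big\|\varphi_t(\Psi)+\frac{L^\kappa-1}m\,H(t)\log t\Big\|_2\le C\varepsilon H(t)\log t+C\,Gf_r(t).$$

We claim that $Gf_r\le C_rH$, where $C_r=\sup Gv/H(r)<\infty$. This holds for all partial sums of $Gf_r$, by induction. On $[-\infty,r]$ it is immediate from $H\ge H(r)$. On $(r,\infty]$ each partial sum is $K$ applied to the preceding one, and $KH=H$. The claim proves (19). Now (8) follows from (7), (19) and the central limit theorem.

Next fix a score $h$. Put $K^hf(y)=E[h(\Psi)f(\Psi^{-1}(y))]$, so that the dual operator under $\mu_s$ is $K_s=K+sK^h$. Write $H^{(s)}=1-F_s$. Since $Eh(\Psi)=0$, Lemma 5 gives $|K^hH|\le Cv$. There is $c_0>0$ such that $K_sw_\theta\le(1-\delta\theta/2)w_\theta$ whenever $|s|\le c_0\theta$. For such $s$,

$$K_s^NH-H=s\sum_{j<N}K_s^jK^hH$$

converges uniformly as $N\to\infty$. By convergence in law the limit is $H^{(s)}-H$, and so $|H^{(s)}-H|\le C|s|\theta^{-1}w_\theta$. From $K_sH^{(s)}=H^{(s)}$ one obtains

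$$H^{(s)}-H=sGK^hH+sGK^h(H^{(s)}-H).$$

Together with (16) and (18) this yields

$$\big|H^{(s)}(t)-H(t)+sE\,h(\Psi)\varphi_t(\Psi)\big|\le C(s\log t)^2H(t)\qquad(|s|\log t\le c_0).\tag{20}$$

In the situation of b), (19) and (20) give

$$r_n\big(H^{(1/\sqrt n)}(t_n)-H(t_n)\big)\to E\,h(\Psi)(L^\kappa-1)/m .$$

Together with (7) and (19) this proves efficiency.

For c), choose a score with $E\,h(\Psi)L^\kappa=m$. This is possible because $L$ is not constant. Put $s_n=c_1/\log t_n=O(n^{-1/2})$, with $c_1>0$ small. By (19) and (20),

$$\liminf H^{(s_n)}(t_n)/H(t_n)\ge1+c_1-Cc_1^2>1 .$$

The laws $\mu_{s_n}^{\otimes n}$ are contiguous to $\mu^{\otimes n}$. So if $\hat H_n/H(t_n)\to1$ under $\mu^{\otimes n}$, the same holds under $\mu_{s_n}^{\otimes n}$, and $\hat H_n/H^{(s_n)}(t_n)$ cannot tend to $1$ there. □

## 5. Choice of the gain sequence

In finite-dimensional linear problems, all exponents $0<\gamma<1$ lead to the same limit after averaging (Polyak and Juditsky (1992)). For (2) the exponent matters. If the gains are too small, the particle (14) makes too few moves to reach a high level. If they are too large, the noise accumulated on the way destroys the estimate. The two effects balance at $\gamma=1/2$, just outside the classical range $\sum\alpha_k^2<\infty$.

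**Theorem 3.** *Let $0<\gamma\le1$ and $\beta=\min\{\gamma,1-\gamma\}$.*

a) *Under* (G), *if $1\le\log t_n=o(n^\beta)$, then $\overline H_n(t_n)/H(t_n)\to1$ in mean.*

b) *Under* (G), *if $\log t_n/(n^\beta\log n)\to\infty$, then $\overline H_n(t_n)/H(t_n)\to0$ in probability.*

c) *For each $\gamma>1/2$ there is a queue as in the second application, with $E\xi^2<\infty$, for which $\sqrt n\sup_t|\overline R_n(t)-F(t)|\to\infty$ in probability.*

*Proof.* a) The hypothesis excludes $\gamma=1$. Lemma 6 and (16) give

$$E\Big|\frac{\overline H_n(t)}{H(t)}-1\Big|\le C\,\frac{(\log t)^{1/\beta}}n+C\Big(\frac{\log t}{n^\gamma}\Big)^{1/2}.$$

b) Write $t=t_n$. Let $L_i$ be the Lipschitz constant of $\Psi_i$, let $Z_0$ be a constant bound for $|Y_0|$, and put $Z_j=|\Psi_j(0)|$ for $j\ge1$. With the convention $0^0=1$, the particle (14) satisfies

$$|Y_k|\le\sum_{j=0}^kZ_j\prod_{j<i\le k}L_i^{\iota_i}.$$

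Let $p_{jk}$ be the conditional probability, given the maps, that the $j$th term exceeds $t/n$. Then $\overline H_n(t)\le\sum_{j\le k<n}p_{jk}$. For $q>0$, Markov's inequality gives

$$p_{jk}\le(nZ_j/t)^q\prod_{j<i\le k}\big(1+\alpha_i(L_i^q-1)\big).$$

Put $c_2=\kappa/(2EL^{2\kappa})$. If $\sum_{j<i\le k}\alpha_i\le c_2\log t$, take $q=2\kappa$. This yields $E\,t^\kappa p_{jk}\le Cn^{2\kappa}t^{-\kappa/2}$.

Otherwise take $q=\kappa$. For $z\ge-1$ one has $\sqrt{1+z}\le1+z/2-\min\{z^2,1\}/12$. Since $L^\kappa-1$ is centred and not a.s. zero, there is $c_3>0$ with

$$E(1+\alpha(L^\kappa-1))^{1/2}\le e^{-c_3\alpha^2}\qquad(0\le\alpha\le1).$$

By independence,

$$E(t^\kappa p_{jk})^{1/2}\le Cn^{\kappa/2}\exp(-c_2c_3\alpha_n\log t).$$

For $\gamma>1/2$ this second case does not occur when $n$ is large, because $\sum_{i\le n}\alpha_i=o(\log t)$. For $\gamma\le1/2$ one has $\alpha_n\log t/\log n\to\infty$. In all cases, therefore, $E(t^\kappa p_{jk})^{1/2}$ tends to $0$ faster than every power of $1/n$, uniformly in $j$ and $k$. Summing over the at most $n^2$ pairs gives $E(t^\kappa\overline H_n(t))^{1/2}\to0$.

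c) We use the scale of the waiting time $W$. Choose $q$ with $1-\gamma<q<1/2$. Then choose $p>2$ so close to $2$ that

$$q(p-1)<\min\{1/2,\ 2q-1+\gamma\}.$$

Let $\xi$ be bounded below, with negative mean and $P[\xi>y]\sim y^{-p}$. Then $H(y)=P[W>y]$ is of exact order $y^{1-p}$ (Embrechts and Veraverbeke (1982)).

For $k<n$ the particle (14) satisfies $Y_k\le\sum_{i\le n}\iota_i\xi_i^+$. This sum has mean and variance $O(n^{1-\gamma}\log n)$. By Chebyshev's inequality,

$$E\overline H_n(n^q)=O(n^{1-\gamma-2q}\log n)=o(H(n^q)).$$

On the other hand $\sqrt n\,H(n^q)\to\infty$, and the assertion follows. □
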